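# A Deterministic Distributed Algorithm for the Bottleneck Assignment Problem in Õ(√n) Broadcast Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Bottleneck Assignment Problem (BAP) with $m$ agents and $n\le m$ tasks. Each agent knows only its own costs and, in each time step, broadcasts at most one of them to all other agents. We give a deterministic algorithm that solves the BAP exactly, for arbitrary real costs, in $O(\sqrt n\log^C m)$ time steps, where $C$ is a constant and local computation is not counted. Its core is a maximum matching algorithm that puts one demand query to each agent per step. Together with a known lower bound, this shows that deterministic exact bipartite matching with $n$ vertices per side and $n$ demand queries per round takes $\sqrt n$ rounds, up to logarithmic factors. In that model, exact matching is therefore essentially no harder than constant-factor approximation.

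## I. Introduction

In an assignment problem, tasks are to be shared out among agents. The bottleneck assignment problem (BAP) asks for an allocation whose most expensive pairing is as cheap as possible. This is the natural objective when agents work concurrently and the last completion time matters. A central planner can solve it by testing cost thresholds with a maximum matching algorithm [2].

Without a planner, the costs are spread over the agents and communication is the scarce resource. Distributed methods include greedy auctions [3] and a Hungarian method for the sum objective [4]. Khoo, Wood, Manzie and Shames [1] solve the BAP deterministically in $O(mn^2D)$ time steps on a network of diameter $D$. They use the fully connected case $D=1$ to compare speed against message size. In that case the agents could announce all their costs in $n$ steps. The question is whether coordination can do substantially better, given that a single augmenting path may pass through all $n$ tasks.

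The fully connected case is also the blackboard model of Dobzinski, Nisan and Oren [5], where randomised auctions give fast approximations [5], [6]. For exact matching, Nisan [7] uses $O(n^{3/2})$ sequential demand queries. Blikstad et al. [8] use $\tilde O(n)$ bits in total, over $\tilde O(n)$ rounds. Forster and de Vos [10] compute minimum cost flows in $\tilde O(\sqrt n)$ broadcast rounds, but use randomness and let both endpoints of an edge know it. Closest to our result, Mehra, Mukhopadhyay and Shah [9] show that deterministic *constant-factor approximation* takes $\tilde\Theta(\sqrt n)$ rounds of $n$ demand queries. We know of no earlier deterministic exact algorithm that takes $o(n)$ steps in our setting.

We show that $\tilde O(\sqrt n)$ steps suffice for the exact problem. The algorithm has two stages. The first matches all but $\tilde O(\sqrt n)$ of the tasks that can be matched, however the agents' answers are biased. The second finds the remaining augmenting paths together, in time governed by the sum of their number and their depth instead of the product.

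Several ideas come from earlier work. The first stage uses a concave objective to withstand edge deletions, in the spirit of [16]. It also uses the entropy of a random walk as in [15], and diffuses rounding errors as in discrete load balancing [17]. The pipelining in the second stage is analogous to source detection [18]. Our layouts are a vertex version of the ordered expander hierarchies of [11], [12], and are built with the cut-matching game [13], [14]. We prove all the versions that we need.

Section II gives the background. Section III states the model and the main theorems. Sections IV and V develop the two stages. Proofs are in the Appendix.

## II. Preliminaries

Let $\mathcal A$ be a set of $m$ agents and $\mathcal B$ a set of $n$ tasks, with $m\ge n\ge2$. Each pair $e\in\mathcal A\times\mathcal B$ has a weight $w(e)\in\mathbb R$. The BAP is
$$\min_{\mathcal M}\ \max_{e\in\mathcal M}w(e),\tag{1}$$
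where $\mathcal M$ ranges over the matchings of size $n$.

**Definition 1 (Deficiency).** Let $\nu(G)$ be the size of a maximum cardinality matching (MCM) of a bipartite graph $G$. The deficiency of a matching $\mathcal M$ is $\nu(G)-|\mathcal M|$.

The deficiency equals the largest number of vertex-disjoint augmenting paths. By König's theorem, $\nu(G)$ is the size of a smallest vertex cover. We also use integrality, duality and the successive shortest path property of minimum cost flows [20].

**Definition 2 (Flow).** A flow $y$ assigns nonnegative numbers to agent–task pairs. The degree of a vertex is the sum of $y$ over the pairs that contain it. For a vertex set $S$:

- $\operatorname{div}y(S)$ is the total degree of the agents in $S$ minus that of the tasks in $S$;
- $y(\partial S)$ is the total flow on pairs with exactly one endpoint in $S$.

We write $\operatorname{Lap}(y)$ for the weighted Laplacian. A fractional matching is a flow with all degrees at most one.

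**Lemma 1 (Proof in [19]).** For every pseudometric $d$ on $N\ge2$ points, there is a random partition into blocks of diameter at most $1/2$ that separates each pair $u,v$ with probability $O(\log N)\,d(u,v)$.

For a graph with $N$ vertices, put $L=\lceil\log_2N\rceil+1$ and $\rho=\lceil\sqrt N\rceil$. The notation $\tilde O$ hides a fixed power of $L$.

## III. A Distributed Algorithm for Solving the BAP

**Assumption 1.** Agents and tasks have commonly known indices. Initially, each agent knows the weights of its own pairs only.

**Assumption 2.** In each synchronous time step, every agent may broadcast one of its own pairs, with its weight, to all agents. Local computation is unrestricted.

**Problem 1.** Under Assumptions 1 and 2, solve (1) deterministically in few time steps.

### A. Finding an MCM

Fix a bipartite graph $G$ in which each agent knows its neighbours, such as the graph of pairs with weight at most a given threshold. A quantity is *public* if it is determined by the broadcasts so far. All public choices below are made by fixed rules.

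**Definition 3 (Query).** A query offers an agent a public set of tasks. The agent names a neighbour in this set, or stays silent if it has none. A named edge becomes *known*. Silence *excludes* all offered pairs. We write $H$ for the graph of known edges and $U$ for the graph of pairs not excluded. Thus $H\subseteq G\subseteq U$.

In this subsection and in Sections IV and V, a *step* consists of at most one query to each agent. The two stages have the following guarantees.

**Proposition 1 (Proof in Appendix G).** There is a deterministic function NearMatch that, in $\tilde O(\rho)$ steps, finds a known matching and a vertex cover of $G$ whose sizes differ by $\tilde O(\rho)$.

**Proposition 2 (Proof in Appendix K).** There is a deterministic function HalveGap that takes a known matching and a public upper bound $k$ on its deficiency. In $\tilde O(\rho)+k$ steps, it finds a known matching with at most half the deficiency.

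> **Algorithm 1: MaxMatch**
> 1. Let $\mathcal M$ be the matching returned by NearMatch.
> 2. Repeat $L$ times: $\mathcal M\leftarrow\text{HalveGap}(\mathcal M)$.
> 3. Return $\mathcal M$.

When $m$ is much larger than $n$, we apply Algorithm 1 to graphs in which unmatched agents are merged.

**Theorem 1 (Proof in Appendix A).** For an absolute constant $C$, an MCM of $G$ can be found deterministically in $O(\sqrt n\log^Cm)$ steps, with at most one query per agent per step.

### B. Guaranteeing a Bottleneck Assignment

**Theorem 2 (Proof in Appendix B).** Under Assumptions 1 and 2, there is a deterministic algorithm after which all agents know the same solution of (1). For arbitrary real weights it takes $O(\sqrt n\log^Cm)$ time steps, where $C$ is an absolute constant.

A demand query specifies an agent and an ordering of the tasks, and returns that agent's first neighbour [7]. It simulates one of our queries by placing the offered set first.

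For $m=n$ and $tq\ge n$, [9, Theorem 4] shows that every deterministic algorithm with $t$ rounds of $q$ demand queries has approximation factor
$$\Omega\!\left(\frac{n^2}{t^2q\log(2+tq/n)}\right).$$
With $q=n$, exact matching therefore needs $\Omega(\sqrt{n/\log n})$ rounds.

**Corollary 1.** For $m=n$, the deterministic round complexity of finding an MCM with $n$ demand queries per round is $\tilde\Theta(\sqrt n)$.

**Remark 1.** Suppose agents relay everything they hear, as in the breadth-first search of [1]. Theorem 2 then gives $O(D\sqrt n\log^Cm)$ time steps on any connected network of known diameter $D$. Relayed messages may contain up to $m$ pairs.

## IV. Finding a Nearly Maximum Matching

Fix a target $k\ge1$. We aim to establish either $\nu(U)<k$ or $\nu(H)\ge k-\tilde O(\rho)$. We may assume that $N$ exceeds a large constant, since otherwise all pairs can be queried.

We repeatedly choose a fractional matching of $U$ and ask the agents to replace it with true edges. Their answers may favour a few tasks and create imbalances. Sets of vertices that are already well connected by known edges can absorb such imbalances. We therefore steer the fractional matching towards pairs that are not yet well connected.

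The parameters are
$$p=6L,\quad q=1-1/p,\quad E=50L^2,\quad J=EL,\quad\Lambda=10EJ,$$
$$\beta=\frac1{400L^2\Lambda},\quad\gamma=\frac{\beta}{30JL^2},\quad\theta^*=\frac\gamma L,\quad R=\lceil\rho/\theta^*\rceil .$$

### A. Choosing a Fractional Matching

**Definition 4 (Clustering).** A clustering $(\Pi,a)$ is a partition $\Pi$ of the vertex set $V$ together with a *scale* $a\in\{1,2,4,\dots\}$. For $S\subseteq V$, put
$$\operatorname{sep}_\Pi(S)=\sum_{Q\in\Pi}\min\{|Q\cap S|,|Q\setminus S|\}.$$

We keep a growing list of clusterings, starting with $(\{V\},1)$. Each pair $e$ is assigned to one clustering of largest scale that has both its endpoints in a single block. Call this scale $a_e$, and define
$$F=\max_x\sum_e\frac{x_e^{\,q}}{a_e},\tag{2}$$
where $x$ ranges over the fractional matchings of $U$ with total mass at least $k$. Excluding pairs or adding clusterings cannot increase $F$.

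**Lemma 2 (Proof in Appendix C).** Let $x$ attain (2), and consider pairs that contribute a fraction $\mu$ of the sum. If each of them is excluded or has its scale at least doubled, then the new maximum, if feasible, is at most $(1-\mu/2)^{1/p}F$.

### B. Replacing It with Known Edges

A *round* takes a multiplier $\theta\le\theta^*$, a maximiser $x$ of (2), and public scores $s_e\in\mathbb R$. It builds a flow $y$ on known edges and a flow $\tilde x\le\theta x$, both initially zero.

For each agent and clustering, sort the agent's pairs assigned to that clustering by increasing score. Lay them out as consecutive segments of lengths $\theta x_e$, filling an interval $[0,\mu]$. For $r=1,\dots,L$, create a *request* with weight $2^{-r}\mu$ and *pool* $[0,2^{-r}\mu]$.

Suppose a request is answered by an edge $e$ from its pool. We then add its weight to $y_e$, and add the slice $[2^{-r}\mu,2^{1-r}\mu]$ of $\theta x$ to $\tilde x$.

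Requests with the same clustering $(\Pi,a)$ and the same $r$ form a batch. Batches are processed in turn. While the unanswered requests of a batch have total weight $W>a\gamma$, do the following.

1. Cut each of their pools into $\lfloor W/(a\gamma)\rfloor$ equal intervals.
2. Select one interval per request, so that each task is offered by requests of total weight at most $30a\gamma$. An interval offers the tasks whose segments it meets in positive length.
3. Make these queries. If the weight still unanswered is at least $W/2$, abort the round and discard $y$ and $\tilde x$.

> **Function 1: Explore($k$)**
> 1. Start with the single clustering $(\{V\},1)$, and set $\bar y=0$ and $\Theta=0$.
> 2. Begin an *epoch*. Assign the pairs to clusterings and fix $\theta=\min\{\theta^*,\rho/F\}$.
> 3. Run rounds, with the scores of Lemma 4, until $R$ are completed. After each completed round, add $y$ to $\bar y$ and $\theta$ to $\Theta$.
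> 4. Add the clusterings of Lemma 5 and go to line 2.
>
> Stop as soon as $\nu(U)<k$ or $\Theta\ge\rho$.

The next three lemmas concern an epoch that starts with at most $J$ clusterings and with all $a_e\le\rho$. Appendix G verifies that every epoch does. In particular, fewer than $L$ scales are in use.

**Lemma 3 (Proof in Appendix D).** The required selections exist, and a round takes at most $JL^2$ steps. If it is aborted, the newly excluded pairs satisfy $\sum x_e/a_e\ge\gamma/(2\theta)$. If it is completed, then:

1. $\sum_ey_es_e\le\sum_e\tilde x_es_e$;
2. $\sum_e(\theta x_e-\tilde x_e)/a_e\le1$;
3. the restrictions of $y$ and $\tilde x$ to pairs of scale $a$ have all degrees at most $a\beta$, and each agent has total degree at most $\theta$ in $y$.

### C. Absorbing the Imbalance

Index the completed rounds of an epoch by $t$. Let $y_t^a$ be the restriction of $y_t$ to scale $a$, and put
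$$P_t^a=I-\operatorname{Lap}(y_t^a)/(\Lambda a).$$
This matrix is symmetric and doubly stochastic. Let $d_t^a(u,v)$ be the Euclidean distance between the entrywise square roots of rows $u$ and $v$ of $P_{t-1}^a\cdots P_1^a$. For a pair $e=(i,j)$, write $d_t(e)=d_t^{a_e}(i,j)$.

**Lemma 4 (Proof in Appendix E).** The scores can be chosen so that the following hold throughout the epoch.

1. For each clustering $(\Pi,a)$, let $y^\Pi$ and $\tilde x^\Pi$ be the flows accumulated on its pairs during the epoch. Then, for all $S\subseteq V$,
$$|\operatorname{div}y^\Pi(S)-\operatorname{div}\tilde x^\Pi(S)|\le a\operatorname{sep}_\Pi(S)+\tfrac2\Lambda\,y^\Pi(\partial S).$$
2. $\sum_t\sum_e\tilde x_{t,e}\,d_t(e)^2/a_e\le6\Lambda L^2N$.

**Lemma 5 (Proof in Appendix F).** Suppose an epoch ends and Function 1 has not stopped. Without communication, fewer than $L$ clusterings can be added so that $F$ is at most $(3/4)^{1/p}$ times its value at the start of the epoch. Each added clustering $(\Pi,a)$ satisfies
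$$a\operatorname{sep}_\Pi(S)\le\tfrac8\Lambda\,\bar y(\partial S)\quad\text{for all }S\subseteq V.\tag{3}$$

NearMatch runs Function 1 inside a binary search on $k$.

## V. Finding the Remaining Augmenting Paths

Given a known matching, form a digraph $\mathcal D$ whose vertex set $V$ consists of the tasks and the unmatched agents. An unmatched agent has arcs to its neighbours. A matched task has arcs to the other neighbours of its agent. Paths from unmatched agents to unmatched tasks correspond to augmenting paths. Each agent answers queries for one vertex. In this section $N=|V|$.

### A. A Pipelined Search

**Lemma 6 (Proof in Appendix H).** Consider a digraph in which each vertex can be queried for an out-neighbour once per step. Let positive integer vertex capacities $c_v$ and vertex sets $S,T$ be public. Suppose every family of $S$–$T$ paths that respects the capacities has at most $k$ members.

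For any integer $\alpha\ge1$, $\alpha+k$ steps suffice to find such a family of $f$ known paths and public intervals $[l_v,h_v]\subseteq[0,1]$ with
$$h_s=1\ (s\in S),\qquad l_t=0\ (t\in T),\qquad\sum_vc_v(h_v-l_v)\le f.$$
Every arc $(u,v)$ satisfies $l_u\le h_v+1/\alpha$. Arcs known at the start satisfy $l_u\le h_v$.

Without the error $1/\alpha$, these intervals would certify that $f$ is maximum. To remove the error when $\alpha=\tilde O(\rho)$, we order the vertices suitably.

### B. Layouts

Put $K=400L^2$, $\varepsilon=1/(256K)$, $c=L/\varepsilon$ and $\kappa=8Kc$.

**Definition 5 (Layout).** A layout of depth $d$ consists of:

- a linear order of $V$ and an *exceptional set* $X\subseteq V$;
- a partition of $V\setminus X$ into groups $Q$, each contained in an interval $W_Q$ of the order, called its *window*;
- a vector $\ell_v\in\mathbb R_{\ge0}^V$ for each $v\notin X$.

Writing $\ell_v(Z)=\sum_{w\in Z}\ell_v(w)$, we require the following.

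- **(L1)** If an arc points backwards and has no endpoint in $X$, then both endpoints lie in the window of the group of one of them.
- **(L2)** $\sum_Q|W_Q|\le dN$, and $\sum_v\ell_v(w)\le d\kappa$ for every $w$.
- **(L3)** If $u\ne v$ are in one group and $Z$ meets every known path from $u$ to $v$, then $\ell_u(Z)+\ell_v(Z)\ge1$.

Any order with $X=V$ is a layout of depth zero. A layout remains valid when more arcs become known.

**Definition 6 (Forward partition, routing, cut).** A forward partition is an ordered partition of $V\setminus Y$, for some $Y\subseteq V$, such that every arc between different parts goes from the earlier part to the later one. Let $\mathcal D'$ be the digraph on $V\setminus Y$ of arcs inside parts. Fix disjoint $S,T\subseteq V\setminus Y$ and a capacity $c'\in\{1,c\}$.

A *routing* is a family of paths of $\mathcal D'$ from distinct vertices of $S$ to distinct vertices of $T$, with each vertex on at most $c'$ paths.

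A *cut* is a partition $(V^+,Z,V^-)$ of $V\setminus Y$ with no arc of $\mathcal D'$ from $V^+$ to $V^-$. Its cost is
$$|S\cap V^-|+|T\cap V^+|+c'|Z|.$$

The cost of any cut bounds the size of every routing.

**Lemma 7 (Proof in Appendix I).** Suppose we have a layout of depth at most $L$, the data of Definition 6, and a public upper bound $k$ on the size of every routing. In $\tilde O(\rho)+k$ steps we can find a known routing of some size $f$ and a cut of cost at most
$$f+\varepsilon\,(f+|X|+|Y|).\tag{4}$$

**Lemma 8 (Proof in Appendix J).** Given a layout of depth $d<L$ with exceptional set $X$, $\tilde O(\rho)$ steps suffice to find a layout of depth $d+1$ whose exceptional set has size at most $|X|/2$.

HalveGap applies Lemma 8 until $X$ is empty, and then applies Lemma 7.

## VI. Conclusion

Agents that each broadcast one cost per time step can solve the BAP exactly and deterministically in $\sqrt n$ steps, up to logarithmic factors. The underlying matching algorithm is optimal, up to such factors, among deterministic demand query algorithms. We do not claim a lower bound for other kinds of messages.

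The result is asymptotic. The logarithmic factors are large, and we have not bounded local computation. Reducing these costs, and treating the sum objective, are natural next steps.

## References

[1] M. Khoo, T. A. Wood, C. Manzie and I. Shames, "A distributed augmenting path approach for the bottleneck assignment problem," arXiv:2011.09606, 2020.

[2] R. Burkard, M. Dell'Amico and S. Martello, *Assignment Problems*, SIAM, 2009.

[3] H.-L. Choi, L. Brunet and J. P. How, "Consensus-based decentralized auctions for robust task allocation," *IEEE Trans. Robotics*, 2009.

[4] S. Chopra, G. Notarstefano, M. Rice and M. Egerstedt, "A distributed version of the Hungarian method for multirobot assignment," *IEEE Trans. Robotics*, 2017.

[5] S. Dobzinski, N. Nisan and S. Oren, "Economic efficiency requires interaction," STOC, 2014.

[6] S. Assadi, S. C. Liu and R. E. Tarjan, "An auction algorithm for bipartite matching in streaming and massively parallel computation models," SOSA, 2021.

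[7] N. Nisan, "The demand query model for bipartite matching," SODA, 2021.

[8] J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai, "Nearly optimal communication and query complexity of bipartite matching," FOCS, 2022.

[9] S. Mehra, S. Mukhopadhyay and V. Shah, "Bipartite matching with few rounds of demand queries," arXiv:2610.18777, 2026.

[10] S. Forster and T. de Vos, "The Laplacian paradigm in the broadcast congested clique," PODC, 2022.

[11] A. Bernstein, J. Blikstad, T. Saranurak and T.-W. Tu, "Maximum flow by augmenting paths in $n^{2+o(1)}$ time," FOCS, 2024.

[12] A. Bernstein, J. Blikstad, J. Li, T. Saranurak and T.-W. Tu, "Combinatorial maximum flow via weighted push-relabel on shortcut graphs," arXiv:2510.17182, 2025.

[13] R. Khandekar, S. Rao and U. Vazirani, "Graph partitioning using single commodity flows," *J. ACM*, 2009.

[14] A. Louis, "Cut-matching games on directed graphs," arXiv preprint, 2010.

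[15] R. Khandekar, S. Khot, L. Orecchia and N. Vishnoi, "On a cut-matching game for the sparsest cut problem," technical report, UC Berkeley, 2007.

[16] A. Jambulapati, Y. Jin, A. Sidford and K. Tian, "Regularized box-simplex games and dynamic decremental bipartite matching," ICALP, 2022.

[17] Y. Rabani, A. Sinclair and R. Wanka, "Local divergence of Markov chains and the analysis of iterative load-balancing schemes," FOCS, 1998.

[18] C. Lenzen and D. Peleg, "Efficient distributed source detection with limited bandwidth," PODC, 2013.

[19] Y. Bartal, "Probabilistic approximation of metric spaces and its algorithmic applications," FOCS, 1996.

[20] R. K. Ahuja, T. L. Magnanti and J. B. Orlin, *Network Flows*, Prentice Hall, 1993.

## Appendix

### A. Proof of Theorem 1

By Propositions 1 and 2, Algorithm 1 returns an MCM in $\tilde O(\sqrt{m+n})$ steps. It remains to reduce the dependence on $m$.

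Consider a set of $s\le n$ agents and a random map $\mathcal A\to\{1,\dots,16n\}$. The image of the set has size below $s/2$ only if more than half of its agents repeat an earlier value. This has probability at most $2^s16^{-s/2}=2^{-s}$. There are at most $m^s$ such sets. By a union bound, there is a fixed list of $\lceil\log_2m\rceil+2$ maps such that every set of $s\le n$ agents has an image of size at least $s/2$ under one of them.

Start with the empty matching. For each map in the list, merge the unmatched agents that have the same value. The resulting graph has at most $17n$ agents. A query to a merged agent is put to all its members at once, and one answer is kept. Run Algorithm 1 on this graph. Its output lifts to a known matching of $G$.

If the current deficiency is $s$, there are $s$ disjoint augmenting paths. Under some map, at least half of them start in distinct merged agents. The best output therefore has deficiency at most $s/2$. Repeating this $O(\log n)$ times gives an MCM. ∎

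### B. Proof of Theorem 2

Call a threshold $\tau$ feasible if the pairs of weight at most $\tau$ contain a matching of size $n$. Maintain an open interval $(\tau_-,\tau_+)$, initially the real line. An agent is *active* if it has weights in this interval.

Each active agent broadcasts a lower median of those weights, counted with multiplicity. Let $\tau$ be a lower median of the broadcast values, and test it using Theorem 1. If it is feasible, store the matching and set $\tau_+=\tau$. Otherwise set $\tau_-=\tau$.

In either case, at least half of the active agents lose at least half of their remaining weights. This can happen to an agent at most $\log_2n+1$ times. Hence the number of active agents halves every $O(\log n)$ tests, and none remain after $O(\log n\log m)$ tests.

The optimal value is a weight greater than $\tau_-$, so it is then at least $\tau_+$. Thus $\tau_+$ is finite and the stored matching is optimal. ∎

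### C. Proof of Lemma 2

Let $\omega_e=1/a_e$. Let $\omega'_e\le\omega_e$ be the new coefficients, with $\omega'_e=0$ for excluded pairs. Let $z$ be feasible for the old problem.

Since $u\mapsto u^q$ has infinite derivative at zero, the support of $x$ contains that of $z$. Optimality of $x$ gives $\sum_e\omega_ex_e^{q-1}z_e\le F$. Hölder's inequality now yields
$$\sum_e\omega'_ez_e^q\le\Big(\sum_e\omega_ex_e^{q-1}z_e\Big)^q\Big(\sum_e(\omega'_e/\omega_e)^p\,\omega_ex_e^q\Big)^{1/p}\le(1-\mu/2)^{1/p}F.\qquad∎$$

### D. Proof of Lemma 3

Fix a batch. Put $g=\lfloor W/(a\gamma)\rfloor$, so that $a\gamma\le W/g\le2a\gamma$. Select the intervals independently and uniformly at random.

If a task occupies length $u$ in a pool of length $v$, it is offered with probability at most $u/v+2/g$. The batch has at most one request per agent, so the lengths occupied by one task sum to at most $\theta$. The expected weight offering that task is thus at most $\theta+2W/g\le5a\gamma$.

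Each weight is at most $\theta\le a\gamma/L$. By the Chernoff bound, the total exceeds $30a\gamma$ with probability at most $2^{-30L}$. A valid selection therefore exists.

Initially $W\le\theta N$, and $W$ halves in each step that does not abort. So each of the at most $JL$ batches takes at most $L$ steps. On an abort, the unanswered intervals have total length at least $W/(2g)\ge a\gamma/2$, and all their pairs are excluded. This gives the stated bound.

Now suppose the round is completed.

1. An answer has score at most that of every pair in the corresponding slice. The two receive equal mass.
2. Each batch leaves unanswered weight at most $a\gamma$. The intervals $[0,2^{-L}\mu]$, which belong to no slice, have total length at most $\theta$. The sum is therefore at most $JL\gamma+\theta\le1$.
3. At scale $a$, a task has degree at most $30a\gamma\cdot JL^2=a\beta$ in $y$. Degrees of agents in $y$, and all degrees in $\tilde x$, are at most $\theta\le a\beta$. ∎

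### E. Proof of Lemma 4

A *family* is either the set of pairs assigned to one clustering or the set of pairs of one scale. Each pair lies in two families.

For a family of scale $a$, restrict $y_t$ and $\tilde x_t$ to it. Put $P_t=I-\operatorname{Lap}(y_t)/(\Lambda a)$ and $\lambda=6L/a$. Let $\Delta_t\in\mathbb R^V$ have entries $\operatorname{div}y_t(\{v\})-\operatorname{div}\tilde x_t(\{v\})$. For a probability vector $z$ on $V$, define
$$\mathcal I(y,z)=\frac1{\Lambda a}\sum_{e=(i,j)}y_e(\sqrt{z_i}-\sqrt{z_j})^2 .$$

**Entropy.** Write $P=P_t$ and $z'=Pz$. We use $u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ and then $P_{ii}\ge\sum_{j\ne i}P_{ij}$. The entropy of $z'$ exceeds that of $z$ by
$$\sum_{i,j}P_{ij}z_j\ln\frac{z_j}{z'_i}\ \ge\ \sum_{i,j}P_{ij}\big(\sqrt{z_j}-\sqrt{z'_i}\big)^2\ \ge\ \frac12\sum_{i\ne j}P_{ij}(\sqrt{z_i}-\sqrt{z_j})^2=\mathcal I(y_t,z).$$

A *test* consists of a family, a start time $r\in\{0,\dots,R\}$, a vertex $v$ and a sign. In round $t>r$ its vector is $z_t=P_{t-1}\cdots P_{r+1}\mathbf 1_v$, which is public before the round begins. Entropy lies in $[0,\ln N]$, so
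$$\sum_{t>r}\mathcal I(y_t,z_t)\le\ln N.\tag{5}$$

**Scores.** Give each test a counter $Z$, initially zero. In round $t>r$, increase it by
$$u=\pm\lambda\langle\Delta_t,z_t\rangle+A-3B,\qquad A=\mathcal I(\tilde x_t,z_t),\quad B=\mathcal I(y_t,z_t).$$
The degree bound in Lemma 3 gives $A+B\le2\beta/\Lambda$. Factoring $z_i-z_j=(\sqrt{z_i}-\sqrt{z_j})(\sqrt{z_i}+\sqrt{z_j})$ and applying Cauchy–Schwarz gives
$$\langle\Delta_t,z_t\rangle^2\le4a\beta\cdot\Lambda a(A+B).$$
Hence
$$u^2\le(288L^2\Lambda\beta+36\beta/\Lambda)(A+B)\le A+B\le1.$$
It follows that
$$e^u\le1+u+u^2\le1\pm\lambda\langle\Delta_t,z_t\rangle+2(A-B).\tag{6}$$

For $e=(i,j)$, define the score
$$s_e=\sum e^Z\Big(\pm\lambda(z_{t,i}-z_{t,j})-\frac2{\Lambda a}\big(\sqrt{z_{t,i}}-\sqrt{z_{t,j}}\big)^2\Big).$$
The sum is over the tests with $r<t$ whose family contains $e$.

By (6), the sum of $e^Z$ over all tests changes by at most $\sum_e(y_e-\tilde x_e)s_e$ in a completed round. This is nonpositive by Lemma 3. There are at most $N^3$ tests, so always $Z\le3\ln N$. Using both signs and (5), we get
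$$\lambda\Big|\sum_{t>r}\langle\Delta_t,z_t\rangle\Big|+\sum_{t>r}\mathcal I(\tilde x_t,z_t)\le6L.\tag{7}$$

**Part 2.** Sum (7), with $r=0$, over all vertices $v$ and over the families given by scales.

**Part 1.** Take the family of $(\Pi,a)$, with sums over the rounds completed so far. Define
$$b^r=\sum_{t>r}P_{r+1}\cdots P_{t-1}\Delta_t.$$
The matrices are symmetric, so (7) gives $\|b^r\|_\infty\le a$. Since $b^{t-1}=\Delta_t+P_tb^t$, telescoping yields
$$\sum_t\Delta_t=b^0+\frac1{\Lambda a}\sum_t\operatorname{Lap}(y_t)\,b^t.$$
Summed over $S$, the second term has absolute value at most $(2/\Lambda)y^\Pi(\partial S)$.

All pairs of the family lie inside blocks of $\Pi$. Thus each $\Delta_t$ sums to zero on every block, and each $P_t$ preserves block sums. So $b^0$ sums to zero on every block, which gives $|\sum_{v\in S}b^0_v|\le a\operatorname{sep}_\Pi(S)$. ∎

### F. Proof of Lemma 5

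Let $F_0$ be the value of $F$ at the start of the epoch. If $F$ has halved, add nothing. Otherwise, note that $\theta=\rho/F_0$, since an epoch with $\theta=\theta^*$ reaches $\Theta\ge\rho$. Hence $\theta F_t\ge\rho/2$ in every round $t$.

Combine Lemma 4(2), Lemma 3(2) and $d_t(e)^2\le2$. For large $N$, some round $t$ has
$$\theta\sum_e\frac{x_{t,e}\,d_t(e)^2}{a_e}\le\frac{6\Lambda L^2N}R+2\le\frac{2\rho}{L^3}.$$
The numbers $\omega_e=x_{t,e}^q/(a_eF_t)$ form a probability distribution. We have $x^q\le2x+2^{1-p}$ on $[0,1]$, and $F_t\ge1/\rho$. Therefore $\sum\omega_ed_t(e)^2\le9/L^3$, and so $\sum\omega_ed_t(e)\le3L^{-3/2}$.

For each scale $a$ in use, apply Lemma 1 to $d_t^a$. The expected $\omega$-mass of pairs separated by the partition of their own scale is $O(L^{-1/2})\le1/2$. Choose partitions $\Pi_a$ that meet this bound, and add the clusterings $(\Pi_a,2a)$. Lemma 2, applied in round $t$ with $\mu\ge1/2$, gives the decrease in $F$.

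To prove (3), fix $S$. Let $\eta_v$ be the mass that row $v$ of $P_{t-1}^a\cdots P_1^a$ puts on the side of $(S,V\setminus S)$ that does not contain $v$. Start one random walk at every vertex. By double stochasticity, the expected number of crossings under $P_r^a$ is $2y_r^a(\partial S)/(\Lambda a)$. Hence
$$\sum_v\eta_v\le2\bar y(\partial S)/(\Lambda a).$$
The total variation distance between two rows is at most $d_t^a$. So if $u\in S$ and $v\notin S$ share a block, then $\eta_u+\eta_v\ge1/2$. There are $\operatorname{sep}_{\Pi_a}(S)$ disjoint such pairs. Thus $2a\operatorname{sep}_{\Pi_a}(S)\le8\bar y(\partial S)/\Lambda$. ∎

### G. Proof of Proposition 1

**Termination.** We argue by induction over epochs. Suppose an added clustering puts agent $i$ in a block with another vertex. Then (3) with $S=\{i\}$ bounds its scale by $\Theta<\rho$. So all $a_e\le\rho$, and $1/\rho\le F\le N^2$ while $\nu(U)\ge k$.

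By Lemma 5 there are at most $E$ epochs, and hence at most $J$ clusterings. There are at most $ER=\tilde O(\rho)$ completed rounds.

Since $\theta F\le\rho$, Lemmas 2 and 3 show that an aborted round multiplies $F$ by at most $(1-\gamma/(4\rho))^{1/p}$. So there are $\tilde O(\rho)$ aborted rounds, and Function 1 takes $\tilde O(\rho)$ steps.

**Outcome.** Suppose the function stops with $\Theta\ge\rho$. Let $\bar x$ be the sum of $\tilde x$ over all completed rounds. Sum Lemma 4(1) over epochs and clusterings. Use $\operatorname{sep}\le N$ for the initial clustering and (3) for the others. Since $\Lambda=10EJ$, we obtain
$$|\operatorname{div}\bar y(S)-\operatorname{div}\bar x(S)|\le EN+\bar y(\partial S).\tag{8}$$

Let $A_0\cup B_0$ be a minimum vertex cover of $H$, and take $S=(\mathcal A\setminus A_0)\cup B_0$. No known edge joins an agent in $S$ to a task outside $S$. Therefore $\operatorname{div}\bar y(S)=-\bar y(\partial S)$, and (8) gives $\operatorname{div}\bar x(S)\le EN$.

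Every fractional matching $x$ of mass at least $k$ has
$$\operatorname{div}x(S)\ge k-|A_0|-|B_0|=k-\nu(H).$$
By Lemma 3(2), $\theta x-\tilde x$ has mass at most $\rho$ in each completed round. Hence
$$\Theta\,(k-\nu(H))\le EN+ER\rho,$$
so $k-\nu(H)\le EN/\rho+ER=\tilde O(\rho)$.

Binary search now finds an integer $k\ge0$ with $\nu(U)\le k$ and $\nu(H)\ge k-\tilde O(\rho)$. Return an MCM of $H$ and a minimum vertex cover of $U$. ∎

### H. Proof of Lemma 6

Give initially known arcs length zero and all other arcs length one. These lengths never change. Let $\Gamma_u$ be the set of heads of length-one arcs leaving $u$. Let $\Gamma'_u\subseteq\Gamma_u$ be those named so far.

For a vertex set $A$ and integers $a,j\ge0$, let $\pi_{a,j}(A)$ be the maximum of $\sum_P(a-\operatorname{len}P)$ over families of at most $j$ paths from $A$ to $T$ that respect the capacities. Write $\pi^H$ for the same quantity in the known digraph.

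By duality, $\pi_{a,j}(A)$ is the minimum of $\sum_vc_v(h_v-l_v)+j\lambda$, with all variables in $[0,a]$, subject to
$$l_v\le h_v,\qquad h_s=a\ (s\in A),\qquad l_t\le\lambda\ (t\in T),\qquad l_u\le h_v+\operatorname{len}(u,v).\tag{9}$$
These are bounds and difference constraints, and the objective is linear. So there is a coordinatewise greatest optimal solution, and it is integral.

We prove by induction that the following hold after $r$ steps.

- **(a)** $\pi_{a,j}(\Gamma'_u)=\pi_{a,j}(\Gamma_u)$ for all $u$ whenever $a+j\le r$.
- **(b)** For all $A$ and $a+j\le r+1$, the greatest optimal solution of (9) for the known digraph satisfies the constraints of all arcs. In particular, $\pi^H_{a,j}=\pi_{a,j}$.

Both are immediate for $r=0$.

**Proof of (a).** In step $r$, offer to $u$ all vertices $v$, other than its initially known out-neighbours, such that
$$\pi_{a,j}(\Gamma'_u\cup\{v\})>\pi_{a,j}(\Gamma'_u)\quad\text{for some }a+j=r.$$
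This set is public by (b) for $r-1$.

Let $\sigma_1(A)\le\sigma_2(A)\le\cdots$ be the successive increments in the minimum total length of $1,2,\dots$ paths from $A$. They are nonnegative integers or $\infty$, and
$$\pi_{a,j}(A)=\sum_{i\le j}(a-\sigma_i(A))_+ .$$
Suppose the equality in (a) fails before the step for some $a+j=r$. By induction it holds for $(a,i)$ with $i<j$, for $(a-1,j)$, and for $(a-1,j-1)$. Comparing terms gives
$$\sigma_j(\Gamma_u)=a-1,\qquad\sigma_j(\Gamma'_u)\ge a,\qquad\sigma_i(\Gamma'_u)=\sigma_i(\Gamma_u)\ \ (i<j).$$
The shortfall is therefore exactly one. Moreover $\sigma_j(\Gamma_u)+j=r-1$, which holds for at most one $j$.

A shortest family of $j-1$ paths from $\Gamma'_u$ is also shortest from $\Gamma_u$. One shortest augmentation turns it into a shortest family of $j$ paths from $\Gamma_u$, using one new start vertex. So the offered set meets $\Gamma_u$. Any answer raises the only deficient value, which proves (a).

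**Proof of (b).** Let $\phi=(l,h,\lambda)$ be the greatest optimal solution for $(A,a,j)$ in the known digraph. Fix $u$ and put $a'=l_u-1$. If $a'\le0$, all length-one arcs leaving $u$ are satisfied.

Otherwise, let $\psi$ be optimal for $(\Gamma_u,a',j)$ in the known digraph. Then $\min(\phi,\psi)$ is feasible for $(\Gamma'_u,a',j)$, and $\max(\phi,\psi)$ is feasible for $(A,a,j)$.

Since $a'+j\le r$, statement (a) for $r$ and statement (b) for $r-1$ give $\pi^H_{a',j}(\Gamma'_u)=\pi^H_{a',j}(\Gamma_u)$. Thus $\min(\phi,\psi)$ costs at least as much as $\psi$. By linearity, $\max(\phi,\psi)$ costs at most as much as $\phi$, and so equals $\phi$. Hence $h_v\ge a'=l_u-1$ for all $v\in\Gamma_u$, which proves (b).

**Conclusion.** Apply (b) with $A=S$, $a=\alpha$ and $j=k+1$. Since $\pi_{\alpha,k+1}(S)=\pi_{\alpha,k}(S)$, optimality forces $\lambda=0$. The optimal value is at most $\alpha f$, where $f$ is the size of a largest admissible family of known paths. Divide the solution by $\alpha$. ∎

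### I. Proof of Lemma 7

Let $r(v)$ be the position of $v$ in the order. Put
$$\eta=\frac{\varepsilon}{32LN},\qquad\delta=\frac{\eta\varepsilon}{32cL\kappa}.$$
In $2\rho$ steps, reveal all arcs with $|r(u)-r(v)|\le\rho$.

Attach a new source of capacity one before each vertex of $S$, and a new sink of capacity one after each vertex of $T$, using known arcs. Give the vertices of $\mathcal D'$ capacity $c'$. Apply Lemma 6 with $\alpha=\lceil1/(\delta\rho)\rceil=\tilde O(\rho)$.

With $z_v=h_v-l_v$, we obtain a known routing of size $f$ such that
$$\sum_{s\in S}(1-h_s)+\sum_{t\in T}l_t+c'\sum_{v\notin Y}z_v\le f.\tag{10}$$
Every arc of $\mathcal D'$ satisfies $l_u\le h_v+\delta|r(u)-r(v)|$.

**Every threshold gives a cut.** Let $R_v=|W_Q|$ for $v\in Q$, and let $R_v=N$ for $v\in X$. Define
$$I_v=[\,l_v+\delta r(v)-2\delta R_v,\ \ h_v+\delta r(v)+2\delta R_v\,].$$
Every arc $(u,v)$ of $\mathcal D'$ has $\min I_u\le\max I_v$. This is immediate for forward arcs. For backward arcs it follows from $r(u)-r(v)\le\max\{R_u,R_v\}$, which holds by (L1).

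Thus each threshold $\tau$ defines a cut. The sets $V^+$, $Z$ and $V^-$ consist of the vertices whose intervals lie above, contain, and lie below $\tau$, respectively.

**Each group has a centre.** Set $z_w=1$ for $w\in Y$, and let $e_v=\sum_w\ell_v(w)z_w$. By (10) and (L2),
$$\sum_wz_w\le f+|Y|,\qquad\sum_ve_v\le L\kappa(f+|Y|).$$
We claim that $l_u-h_v\le e_u+e_v$ for distinct $u,v\in Q\setminus Y$. We use (L3) for the arcs known before this call.

If $u$ and $v$ lie in different parts, then $Y$ meets all paths between them in one direction. So $e_u+e_v\ge1$.

If they lie in the same part, a known $u$–$v$ path avoiding $Y$ stays in that part. For $\tau\in(h_v,l_u)$, its first vertex $w$ with $l_w\le\tau$ has $h_w\ge\tau$. Apply (L3) to $Y\cup\{w:l_w\le\tau\le h_w\}$ and integrate over $\tau$. This proves the claim.

The intervals $[l_v-e_v,h_v+e_v]$, for $v\in Q\setminus Y$, therefore intersect pairwise. So they have a common point $p_Q$.

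**Averaging.** Call $v\in Q\setminus Y$ *near* if $e_v+z_v\le\eta|W_Q|$. For such a vertex, $[l_v,h_v]$ lies within distance $\eta|W_Q|$ of $p_Q$. Hence the intervals $I_v$ of all near vertices of $Q$ fit in one interval of length $(2\eta+5\delta)|W_Q|\le7\eta|W_Q|$.

Remove these intervals from $[\delta N,1]$. By (L2), the remaining set $\Omega$ has measure at least $1-8\eta LN=1-\varepsilon/4$. The vertices of $V\setminus Y$ that are not near satisfy
$$\sum R_v\le N|X|+\frac1\eta\sum_{v\notin X}(e_v+z_v)\le\frac{2L\kappa}{\eta}(f+|X|+|Y|).$$

As $\tau$ ranges over $\Omega$:

- a vertex $s\in S$ lies in $V^-$ on a set of measure at most $1-h_s$;
- a vertex $t\in T$ lies in $V^+$ on a set of measure at most $l_t$;
- a near vertex never lies in $Z$;
- any other vertex lies in $Z$ on a set of measure at most $z_v+4\delta R_v$.

By (10), the integral of the cost over $\Omega$ is at most $f+\frac\varepsilon4(f+|X|+|Y|)$. Dividing by $1-\varepsilon/4$ shows that the cheapest threshold satisfies (4). ∎

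### J. Proof of Lemma 8

Assume $X\neq\emptyset$, and call its vertices *terminals*.

**A routing subroutine.** Given a forward partition and disjoint terminal sets $S,T$, we can obtain (4), with capacity $c$, in $\tilde O(\rho)$ steps.

To see this, form a bipartite graph with $c$ left and $c$ right copies of each $v\notin Y$. Join all left copies of $u$ to all right copies of $v$ whenever $u=v$ or $(u,v)$ is an arc of $\mathcal D'$. For each $s\in S$, add a left vertex joined to the right copies of $s$. For each $t\in T$, add a right vertex joined to the left copies of $t$. A step in this graph is simulated by $c$ steps.

Proposition 1 gives a known matching of size $c|V\setminus Y|+f$ and a cover that is larger by at most a public bound $B=\tilde O(\rho)$. We may take $f\ge0$, since the matching that joins corresponding copies is known. The symmetric difference of these two matchings contains $f$ disjoint augmenting paths, which project to a known routing of size $f$.

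For each $v$, the cover contains all its left copies or all its right copies. Put $v$ in $Z$ if both hold, in $V^-$ if only the first holds, and in $V^+$ otherwise. This is a cut. The added vertices for $S\cap V^-$ and $T\cap V^+$ must lie in the cover, so its cost is at most $f+B$.

This gives (4) when $\varepsilon|X|\ge B$. Otherwise, use Lemma 7 with $k=|X|=\tilde O(\rho)$.

**An attempt.** Start with $Y=\emptyset$ and a single part. An attempt maintains a doubly stochastic matrix on the terminals of each part, initially the identity. Let $g_v$ be row $v$ minus the uniform distribution on the terminals of its part. Put $\Psi=\sum_v\|g_v\|^2\le N$.

In each of $K$ iterations, choose a sign vector $\chi$ such that the numbers $a_v=\langle g_v,\chi\rangle$ satisfy
$$(a_u-a_v)^2\le16L\|g_u-g_v\|^2\ \text{ for all }u,v,\qquad\sum_va_v^2\ge\Psi/2.\tag{11}$$
Such a vector exists. For random signs, Hoeffding's inequality shows that the first condition fails with probability at most $N^2e^{-8L}\le1/(2N)$. The sum in the second condition has mean $\Psi$ and never exceeds $N\Psi$.

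In each part, sort the terminals by $a_v$. Put the lower half in $S$ and the upper half in $T$, omitting the median if their number is odd. Call the subroutine from $S$ to $T$ and from $T$ to $S$. The attempt *fails* if either call returns $f\le|S|-4\varepsilon|X|$.

Otherwise, complete both routings to bijections within each part by adding *artificial pairs*. This defines a permutation $\pi$ that exchanges $S$ and $T$ and fixes the omitted medians. Replace each row $v$ by the average of rows $v$ and $\pi(v)$. This lowers $\Psi$ by $\frac14\sum_v\|g_v-g_{\pi(v)}\|^2$.

In each part the $a_v$ sum to zero, and a median lies between $a_v$ and $a_{\pi(v)}$. Hence $\sum_v(a_v-a_{\pi(v)})^2\ge\sum_va_v^2$. By (11), $\Psi$ falls by at least $\Psi/(128L)$. After $K$ iterations, $\Psi\le1/(16N)$.

**Failures.** While $|Y|\le|X|/4$, a failed call gives a cut of cost at most $|S|-2\varepsilon|X|$, by (4). In particular, $|Z|\le|X|/(2c)$. Add $Z$ to $Y$, and replace each part $C$ by $C\cap V^-$ followed by $C\cap V^+$. This is again a forward partition. Start a new attempt.

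To count failures, sum $|C\cap X|\log_2|C\cap X|$ over the parts. This potential lies in $[0,L|X|]$. Splitting $C$ lowers it by at least the smaller of the numbers of terminals in the two new parts. Both numbers are at least $|S\cap C|$ minus the cost of the cut within $C$.

A failure therefore lowers the potential by at least $2\varepsilon|X|$. There are at most $L/(2\varepsilon)$ failures, and inductively
$$|Y|\le L|X|/(4\varepsilon c)=|X|/4.$$
So some attempt succeeds after $\tilde O(\rho)$ steps in total.

**The new vectors.** Consider the successful attempt. Row $v$ of its matrix is the endpoint distribution of a *forward walk* from $v$. This walk applies each permutation with probability $1/2$, newest first. Column $v$ is the endpoint distribution of a *backward walk*, which uses the inverse permutations, oldest first. Since $\Psi\le1/(16N)$, all these distributions are within total variation distance $1/8$ of uniform on the terminals of their part.

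There are at most $8K\varepsilon|X|=|X|/32$ artificial pairs. Summed over starting terminals, each is traversed with probability $1/2$ by forward walks, and likewise by backward walks. Call a terminal *bad* if either of its walks uses an artificial pair with probability above $1/8$. At most $|X|/4$ terminals are bad.

A walk *visits* its starting terminal and all vertices of the routed paths that it uses. For a terminal $v\notin Y$ that is not bad, let $\ell_v(w)$ be twice the sum of the probabilities that its two walks visit $w$. Each vertex lies on at most $2c$ paths per iteration. Thus the new vectors satisfy
$$\sum_v\ell_v(w)\le4(1+Kc)\le\kappa.$$

Let $u$ and $v$ be such terminals in one part. Couple the forward walk from $u$ and the backward walk from $v$ so that they end together with probability at least $3/4$. With probability at least $1/2$, they end together and avoid artificial pairs. They then contain a known path from $u$ to $v$. This proves (L3) for $u$ and $v$.

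**The new layout.** Let $X'$ consist of $Y$ and the bad terminals, so that $|X'|\le|X|/2$. Remove $X'$ from the parts. List the parts in order, keep the old order within each, and place $X'$ last.

For each part $C$, make $X\cap C$ a group with window $C$. For each old group $Q$, make $Q\cap C$ a group with window $W_Q\cap C$, keeping the old vectors. Discard empty groups.

Conditions (L2) and (L3) hold with depth $d+1$. A backward arc avoiding $X'$ lies in one part $C$ and was backward before. If it has an endpoint in $X$, the window $C$ contains it. Otherwise its old window, intersected with $C$, does. This proves (L1). ∎

### K. Proof of Proposition 2

Start with a layout of depth zero for $\mathcal D$. After at most $L$ applications of Lemma 8, the exceptional set is empty.

Apply Lemma 7 with $Y=\emptyset$, a single part, and $c'=1$. Take $S$ and $T$ to be the unmatched agents and the unmatched tasks. Routings are then families of disjoint augmenting paths, so their largest size is the deficiency, which is at most $k$.

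We obtain $f$ known disjoint augmenting paths and a cut of cost at most $(1+\varepsilon)f$. The deficiency is therefore at most $2f$, and augmenting along these paths at least halves it. ∎
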